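\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hbar}{\overline{\mathcal{H}}}
\newcommand{\Fass}{\mathcal{F}_{\mathrm{ass}}}
\newcommand{\Faff}{\mathcal{F}_{\mathrm{aff}}}
\newcommand{\Fdiag}{\mathcal{F}_{\mathrm{diag}}}
\newcommand{\Diff}{\mathrm{Diff}_0(\mathbb{R}^d)}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Universal Approximation\\ for Control Families with One Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

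\begin{document}
\maketitle

\begin{abstract}
Deep networks can be modelled by compositions of flow maps, which raises the question of how few vector fields suffice for universal approximation. Cai and Duan proved that the affine fields and one further pair $\pm f$ suffice to approximate every orientation-preserving diffeomorphism of $\R^d$ uniformly on compact sets. Their theorem covers nonlinear coordinate-separable $f$, except quadratics in dimension one, and a class of integrable $f$. We give a short, self-contained proof. It works with the linear space of first-order velocities of the hypothesis space and needs one ODE estimate. The separable case comes down to a differentiation and two bracket identities, and the integrable case to an approximate identity. No earlier approximation theorem for networks or flows is used. We also recover the interpolation theorems of Cai and Duan, and show that their local interpolation hypothesis can be dropped.
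\end{abstract}

\section{Introduction}

A residual network is a time discretization of a differential equation in which the weights act as controls \cite{E}. The expressive power of deep networks is therefore a matter of steering many initial states with one control. Finitely many states can sometimes be sent exactly to their targets, which is the \emph{universal interpolation property} (UIP). For a compact set of states one asks instead for a small uniform error, which is the \emph{universal approximation property} (UAP).

To be specific, let $\cF$ be a family of vector fields on $\R^d$, and let the state evolve by
\begin{equation}
 x'(t)=f_t(x(t)),\qquad f_t\in\cF \text{ piecewise constant in } t.
\end{equation}
The solution maps are injective and preserve orientation. The natural targets in the uniform norm are thus the orientation-preserving diffeomorphisms.

Much of the literature concerns families that are invariant under affine maps of the input and output \cite{LLS}, such as $\{Sf(Wx+b)\}$. For Lipschitz nonlinear $f$, this family has the UIP by Cheng et al.\ \cite{CLLS} and the UAP by Duan and Cai \cite{DC}. Families with finite-dimensional span can also be universal. Cuchiero et al.\ \cite{CLT} obtained the UIP from five polynomial fields, and Duan and Cai \cite{DC} obtained the UAP from
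\begin{equation}\label{eq:ass}
 \Fass(f)=\{x\mapsto Ax+b\}\cup\{\pm f\}
\end{equation}
with $f=\mathrm{ReLU}$.

The main theorem of Cai and Duan \cite[Theorem 2.6]{CD} extends the last result to general coordinate-separable $f$ and to certain integrable $f$. Its proof reduces everything to the ReLU theorem, with the help of the approximation theorem of Leshno et al.\ \cite{LLPS} and the Lie algebra computation of \cite{CLT}. The closest later work is that of Cai and Tai \cite{CT}. For $d\ge2$ they show that $\Fass(f)$ has the UAP exactly when $f$ has nonconstant divergence and is not of the form $Ax+b+(a\cdot x)x$. Their argument builds on the bracket computations of \cite{CD,CLT} and on a density criterion from \cite{DC}.

In this paper we prove the theorem of Cai and Duan directly, in every dimension. The idea is to ask which vector fields can be followed \emph{to first order in time}. These fields form a closed linear space for immediate reasons, and one application of Euler's method turns a suitable field into an arbitrary diffeomorphism. The same lemmas give the UAP for the other families in \cite{CD}. A fixed point argument then shows that the UAP implies the UIP, which gives the remaining main results of \cite{CD}.

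Section~\ref{sec:results} states the theorems and compares our argument with the earlier ones. Section~\ref{sec:proofs} contains the proofs. That of the main theorem is complete at the end of Section~\ref{sec:main}.

\section{Notations and results}\label{sec:results}

\subsection{Control family and hypothesis space}

A \emph{control family} is a nonempty set $\cF$ of locally Lipschitz vector fields on $\R^d$. It is \emph{symmetric} if $\cF=-\cF$. We write $\phi_f^t$ for the time-$t$ flow of $f$, defined on the open set of points whose trajectories exist up to time $t$. The \emph{hypothesis space} is
\[
 \cH=\cH(\cF)=\{\phi_{f_n}^{t_n}\circ\cdots\circ\phi_{f_1}^{t_1}\mid n\ge1,\ f_i\in\cF,\ t_i\ge0\},
\]
where each composition has its natural open domain. The standard basis is $e_1,\dots,e_d$, the Jacobian matrix of $v$ is $\nabla v$, and $[u,v]=(\nabla v)u-(\nabla u)v$.

\begin{definition}[Control families \cite{CD}]
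Let $\cF_0$ be the set of affine fields. For a field $f$, put $\Fass(f)=\cF_0\cup\{\pm f\}$ and
\[
 \Faff(f)=\{x\mapsto Sf(Wx+b)\mid S,W\in\R^{d\times d},\ b\in\R^d\}.
\]
The subfamily of $\Faff(f)$ with $S$ and $W$ diagonal is $\Fdiag(f)$.
\end{definition}

\begin{definition}[Nonlinearity \cite{CD,DC}]
\emph{Nonlinear} means not affine. A field $f$ is \emph{coordinate-separable} if $f(x)=(f_1(x_1),\dots,f_d(x_d))$. It is \emph{fully coordinate nonlinear} if, for all $i,j$, the component $f_i$ is nonlinear on some line parallel to $e_j$.
\end{definition}

\subsection{Universal approximation and universal interpolation}

Let $\Diff$ be the group of $C^1$ diffeomorphisms of $\R^d$ with positive Jacobian determinant. Let $M_N\subset\R^{dN}$ be the set of $N$-tuples of distinct points, taken in increasing order when $d=1$. Maps act on tuples entry by entry.

\begin{definition}[UAP and UIP]
The family $\cF$ \emph{achieves the UAP} if for all $\psi\in\Diff$, compact $K\subset\R^d$ and $\varepsilon>0$, some $h\in\cH$ defined on $K$ satisfies $\|h-\psi\|_{C(K)}\le\varepsilon$. It \emph{achieves the UIP} if for all $N$ and $X,Y\in M_N$, some $h\in\cH$ satisfies $h(X)=Y$.
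\end{definition}

\subsection{Main results}

Our main purpose is to prove the following theorem.

\begin{theorem}[{UAP of associated affine families; \cite[Theorem 2.6]{CD}}]\label{th:main}
The family $\Fass(f)$ achieves the UAP in each of the following cases:
\begin{enumerate}
\item[1)] $f$ is globally Lipschitz, coordinate-separable and nonlinear;
\item[2)] $f$ is locally Lipschitz, coordinate-separable and nonlinear, and is not a quadratic polynomial if $d=1$;
\item[3)] $f$ is locally Lipschitz and integrable, and $\int_{\R^d}f\ne0$.
\end{enumerate}
\end{theorem}

In case 3), Cai and Duan assume in addition that $f$ is $C^1$ and that $\|x\|^d\|\nabla f(x)\|$ is bounded. We need neither assumption. Their other main results follow with little extra work.

\begin{theorem}[{Affine invariant families; \cite[Theorem 2.9]{CD}, \cite{CLLS,DC}}]\label{th:diag}
Let $f$ be globally Lipschitz. The UAP and the UIP hold for $\Faff(f)$ when $f$ is nonlinear, and for $\Fdiag(f)$ when $f$ is fully coordinate nonlinear.
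\end{theorem}

\begin{theorem}[UAP $\Rightarrow$ UIP]\label{th:uip}
Every symmetric control family that achieves the UAP achieves the UIP.
\end{theorem}

In \cite[Theorem 2.11]{CD} this is proved under the further hypothesis of \emph{local UIP}: for each $N$, some $X\in M_N$ can be sent by $\cH$ to every nearby tuple. That hypothesis is then checked family by family. Theorem~\ref{th:uip} makes these checks unnecessary.

\begin{corollary}\label{cor}
In each case of Theorem~\ref{th:main}, $\Fass(f)$ achieves the UIP.
\end{corollary}

For $f=\mathrm{ReLU}$ this is \cite[Corollary 2.12]{CD}.

\subsection{Discussion on the difference from earlier proofs}

The proof of Theorem~\ref{th:main} is shorter than the earlier ones in four places.

First, \cite{CD} and \cite{CT} work with fields whose flows can be approximated over a finite time. Limits, sums and brackets of such fields must then be justified by error propagation estimates. For first-order velocities, limits and sums take one line each, and errors are propagated only in Lemma~\ref{lem:euler}.

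Second, both papers quote the passage from vector fields to diffeomorphisms, as \cite[Theorem 3]{DC} and \cite[Proposition 3]{DC} respectively. Here it follows from the explicit formula \eqref{eq:dilation}, which involves one affine map and one autonomous flow.

Third, for separable $f$ the argument of \cite{CD} treats nonpolynomial functions, polynomials of degree at least three and quadratics by three different methods. We produce $x_1^2e_1$ and $x_1^3e_1$ and then argue in the same way for all $f$. The single identity \eqref{eq:cubic} handles quadratics. Together with Lemma~\ref{lem:spread}, it replaces the generation result of \cite{CLT}, on which both \cite{CD} and \cite{CT} rely.

Fourth, an integrable $f$ is not reduced to a separable one. Its rescalings converge to a point mass, which gives all fields at once.

The criterion of \cite{CT} covers more fields when $d\ge2$, and we do not reprove it.

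\section{Proofs of the Theorems}\label{sec:proofs}

Throughout, $\cF$ is a symmetric control family. Besides calculus, linear algebra and the existence and uniqueness of local flows, Theorem~\ref{th:main} uses two textbook facts. Polynomials are dense in $C(K)$ for compact $K\subset\R^d$ (Weierstrass). A continuous function on $\R$ whose $n$th distributional derivative vanishes is a polynomial of degree less than $n$.

\subsection{Proof strategy and overview}

For a continuous map $g$ defined on a compact set $K$, put
\[
 \dist_K(g)=\inf\{\|g-h\|_{C(K)}\mid h\in\cH\text{ defined on }K\}.
\]
Let $\Hbar$ consist of the continuous maps $g$, with open domain, such that $\dist_K(g)=0$ for every compact $K$ in that domain. The UAP says that $\Diff\subset\Hbar$. The set $\Hbar$ is closed under composition. Indeed, to approximate $g_2\circ g_1$ on $K$, approximate $g_2$ on a compact neighborhood of $g_1(K)$, where it is uniformly continuous, and approximate $g_1$ on $K$.

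We study the \emph{velocity space}
\begin{equation}
 \cV=\{v\in C(\R^d,\R^d)\mid \dist_K(\id+tv)=o(t)\text{ as }t\to0,\text{ for every compact }K\}.
\end{equation}
Here $t$ takes both signs. Thus $v\in\cV$ if and only if, for each compact $K$, there are $h_t\in\cH$ with $h_t=\id+tv+o(t)$ uniformly on $K$. It makes no difference to allow $h_t\in\Hbar$. We show that the UAP holds once $\cV$ contains every continuous field, and then check this condition for each $f$.

Several ingredients are classical. Enlarging a control family by sums, conjugates and brackets is standard in geometric control \cite{Jur} and is also the method of \cite{CD,CT}. Lemma~\ref{lem:euler} is the usual convergence theorem for one-step methods. Lemma~\ref{lem:full} is a variant of the isotopy $\psi(tx)/t$ \cite[\S6]{Mil}. Combining these with fields of the form $(w\cdot x)^nu$ follows the pattern of Anders\'en--Lempert theory \cite{AL}. Smoothing and then differentiating in a weight, as in Lemma~\ref{lem:mono}, is the device of \cite{LLPS}, and \cite{CT} extracts quadratic fields in a similar way. Approximate identities were used for radial basis networks in \cite{PS}. We prove everything that we need from these sources.

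\subsection{Useful lemmas}

The first lemma is the only ODE estimate in the paper.

\begin{lemma}\label{lem:euler}
Let $v$ be locally Lipschitz, let $\tau>0$, and let $\phi_v^\tau$ be defined on a compact set $K$. There is a closed ball $B$ such that, whenever $h_t=\id+tv+o(t)$ uniformly on $B$, the iterates $(h_{\tau/n})^{\circ n}$ are defined on $K$ for large $n$ and converge uniformly there to $\phi_v^\tau$.
\end{lemma}

\begin{proof}
Let $B$ contain all points within distance $1$ of the trajectories $\phi_v^s(x)$, $x\in K$, $0\le s\le\tau$. Let $L$ be a Lipschitz constant of $v$ on $B$. For $x\in K$ and $t=\tau/n$, put $y_k=\phi_v^{kt}(x)$ and $z_k=h_t^{\circ k}(x)$. Since $y_{k+1}=y_k+tv(y_k)+O(t^2)$, as long as $\|z_k-y_k\|\le1$ we have
\[
 \|z_{k+1}-y_{k+1}\|\le(1+Lt)\|z_k-y_k\|+t\eta_n,
\]
where $\eta_n\to0$ does not depend on $x$ or $k$. Once $\tau e^{L\tau}\eta_n\le1$, induction gives $\|z_k-y_k\|\le kt\,e^{Lkt}\eta_n$ for all $k\le n$.
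\end{proof}

The second lemma lists the operations that preserve $\cV$.

\begin{lemma}\label{lem:V}
\leavevmode
\begin{enumerate}
\item[(a)] $\cV$ is a linear space containing $\cF$, and it is closed under locally uniform limits.
\item[(b)] If $u,v\in\cV$ are smooth, then $[u,v]\in\cV$.
\item[(c)] Suppose $\cF_0\subset\cV$, and let $\alpha(x)=Ax+b$ with $\det A>0$. Then $\alpha\in\Hbar$, and $A^{-1}v(Ax+b)\in\cV$ for every $v\in\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $f\in\cF$ take $h_t=\phi_f^t$, which lies in $\cH$ by symmetry. For scalar multiples, rescale $t$. If $h_t=\id+tu+o(t)$ on $K$ and $k_t=\id+tv+o(t)$ on a compact neighborhood of $K$, then $k_t\circ h_t=\id+t(u+v)+o(t)$ on $K$, by uniform continuity of $v$. Closedness follows from
\[
 \dist_K(\id+tv)\le\dist_K(\id+tu)+|t|\,\|u-v\|_{C(K)}.
\]

(b) By Lemma~\ref{lem:euler}, the flows of locally Lipschitz members of $\cV$ lie in $\Hbar$. Composing the expansions $\phi_u^s=\id+su+\frac12s^2(\nabla u)u+O(s^3)$ gives the familiar formula
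\[
 \phi_v^{-s}\circ\phi_u^{-s}\circ\phi_v^{s}\circ\phi_u^{s}=\id+s^2[u,v]+O(s^3),
\]
uniformly on compact sets. Take $s=\sqrt{|t|}$, exchanging $u$ and $v$ when $t<0$.

(c) By polar decomposition, $A$ is a product of two matrix exponentials. So $\alpha$ and $\alpha^{-1}$ are compositions of flows of affine fields and lie in $\Hbar$. If $h_t=\id+tv+o(t)$ on $\alpha(K)$, then $\alpha^{-1}\circ h_t\circ\alpha=\id+tA^{-1}v\circ\alpha+o(t)$ on $K$.
\end{proof}

By (a), we stay in $\cV$ when we integrate a family of its members over a compact range of parameters, or differentiate it in a parameter. It suffices that the integrand, or the derivative, be jointly continuous in the parameter and $x$, for then the Riemann sums, or the difference quotients, converge locally uniformly.

The third lemma passes from velocities to diffeomorphisms.

\begin{lemma}\label{lem:full}
If $\cV=C(\R^d,\R^d)$, then $\cF$ achieves the UAP.
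\end{lemma}

\begin{proof}
Let $\psi\in\Diff$. For $\tau>0$ put
\[
 \Phi_\tau(y)=\psi\bigl(e^\tau\psi^{-1}(y)\bigr),\qquad \alpha_\tau(x)=\psi(0)+e^{-\tau}\nabla\psi(0)x.
\]
Differentiability of $\psi^{-1}$ at $\psi(0)$ gives $e^\tau\psi^{-1}(\alpha_\tau(x))\to x$, and hence
\begin{equation}\label{eq:dilation}
 \psi=\lim_{\tau\to\infty}\Phi_\tau\circ\alpha_\tau\quad\text{locally uniformly.}
\end{equation}
Since $\alpha_\tau\in\Hbar$, it remains to show that $\Phi_\tau\in\Hbar$.

Fix a compact set $K$, and let $B$ be the ball of Lemma~\ref{lem:euler} for the field $x\mapsto x$. The field $v$ defined by $v(\psi(x))=\nabla\psi(x)x$ is continuous, so there are $h_t\in\cH$ with $h_t=\id+tv+o(t)$ on $\psi(B)$. As $\psi^{-1}$ is $C^1$,
\[
 \psi^{-1}\circ h_t\circ\psi(x)=x+tx+o(t)\quad\text{uniformly on }B.
\]
By Lemma~\ref{lem:euler}, $\psi^{-1}\circ(h_{\tau/n})^{\circ n}\circ\psi\to e^\tau\id$ uniformly on $K$. Therefore $(h_{\tau/n})^{\circ n}\to\Phi_\tau$ uniformly on $\psi(K)$, which is an arbitrary compact set.
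\end{proof}

The last two lemmas produce polynomial fields.

\begin{lemma}\label{lem:mono}
Let $\sigma\in C(\R)$ and $r\in C(\R^d,\R^d)$ satisfy
\[
 \sigma(ax_j+b)\,e_i+a\,r(x)\in\cV\qquad\text{for all }a>0,\ b\in\R.
\]
Let $n\ge2$, or let $r=0$ and $n\ge0$. Unless $\sigma$ is a polynomial of degree less than $n$, we have $x_j^ne_i\in\cV$.
\end{lemma}

\begin{proof}
Choose $\rho\in C_c^\infty(\R)$ with $\int\sigma\rho^{(n)}\ne0$. Then $g(s)=\int\sigma(s+b)\rho(b)\,db$ is smooth and $g^{(n)}(0)\ne0$. Integrating the given fields against $\rho(b)$ shows that $g(ax_j)e_i+a(\int\rho)\,r(x)\in\cV$. Differentiate $n$ times in $a$, which removes the second term, and let $a\downarrow0$. This leaves $g^{(n)}(0)\,x_j^ne_i\in\cV$.
\end{proof}

\begin{lemma}\label{lem:spread}
Suppose $\cF_0\subset\cV$. If $x_1^ne_1\in\cV$, then $\cV$ contains every homogeneous polynomial field of degree $n$. If this holds for all $n\ge2$, then $\cF$ achieves the UAP.
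\end{lemma}

\begin{proof}
For the first claim we may assume $d\ge2$. Given $u,w\in\R^d$ with $w\cdot u=1$, let the columns of $A^{-1}$ be $u$ followed by a basis of $w^\perp$, oriented so that $\det A>0$. Then $(Ax)_1=w\cdot x$, and Lemma~\ref{lem:V}(c) gives $(w\cdot x)^nu\in\cV$. For fixed $w\ne0$ these vectors $u$ span $\R^d$, so $(w\cdot x)^nu\in\cV$ for all $u$ and $w$. The partial derivatives of order $n$ in $w$ give all monomial fields of degree $n$. The second claim follows from the Weierstrass theorem, the closedness of $\cV$ and Lemma~\ref{lem:full}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}

Let $\cF=\Fass(f)$, so that $\cV$ contains $\cF_0$ and $f$.

\subsubsection{Coordinate-separable cases}

\begin{proof}[Proof in cases 1) and 2)]
A globally Lipschitz polynomial is affine, so 1) implies 2). Number the coordinates so that $f_1$ is nonlinear. With $A=\operatorname{diag}(a,1,\dots,1)$ and $a>0$, Lemma~\ref{lem:V} gives
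\[
 aA^{-1}f(Ax+be_1)=f_1(ax_1+b)\,e_1+a\bigl(0,f_2(x_2),\dots,f_d(x_d)\bigr)\in\cV.
\]
Lemma~\ref{lem:mono} now yields $x_1^2e_1\in\cV$.

Next, $x_1^3e_1\in\cV$. For $d=1$ this is Lemma~\ref{lem:mono} again, because $f$ is not a polynomial of degree at most two. For $d\ge2$, all quadratic fields lie in $\cV$ by Lemma~\ref{lem:spread}, and Lemma~\ref{lem:V}(b) applies to
\begin{equation}\label{eq:cubic}
 [\,x_1^2e_2,\ x_1x_2e_1+x_2^2e_2\,]=x_1^3e_1.
\end{equation}

Finally, the identity
\begin{equation}
 [\,x_1^2e_1,\ x_1^ne_1\,]=(n-2)\,x_1^{n+1}e_1
\end{equation}
gives $x_1^ne_1\in\cV$ for all $n\ge3$ by induction. Lemma~\ref{lem:spread} gives the UAP.
\end{proof}

\subsubsection{Non-coordinate-separable cases}

\begin{proof}[Proof in case 3)]
Put $m=\int f\ne0$, and let $g:\R^d\to\R$ be continuous with compact support. By Lemma~\ref{lem:V}, for each $R>0$ the space $\cV$ contains the field
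\[
 x\mapsto\int g(y)\,R^df\bigl(R(x-y)\bigr)\,dy=\int g(x-z/R)\,f(z)\,dz.
\]
Since $g$ is bounded and uniformly continuous and $f$ is integrable, these fields converge uniformly to $g\,m$ as $R\to\infty$. Thus $g\,m\in\cV$ for every such $g$. Conjugating by rotations and taking scalar multiples replaces $m$ by any vector. So $\cV$ contains all compactly supported continuous fields, and by closedness all continuous fields. Lemma~\ref{lem:full} gives the UAP.
\end{proof}

\subsection{Proof of Theorem \ref{th:diag}}

\begin{proof}
Both families are symmetric. Fix $i$ and $j$, and choose an index $k$ and $p,u\in\R^d$ such that $\sigma(s)=f_k(p+su)$ is nonlinear. This is possible because a function that is affine on every line is affine. In the fully coordinate nonlinear case, take $k=i$ and $u=e_j$. With $S=e_ie_k^{T}$ and $W=a\,ue_j^{T}$, which are diagonal in that case, the family contains
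\[
 Sf(Wx+p+bu)=\sigma(ax_j+b)\,e_i\qquad(a,b\in\R).
\]
Being Lipschitz and nonlinear, $\sigma$ is not a polynomial. Lemma~\ref{lem:mono} with $r=0$ gives $x_j^ne_i\in\cV$ for all $n\ge0$ and all $i,j$. In particular $\cF_0\subset\cV$, and Lemma~\ref{lem:spread} gives the UAP. The UIP follows from Theorem~\ref{th:uip}, which we prove next without using the other theorems.
\end{proof}

\subsection{Proof of Theorem \ref{th:uip} and Corollary \ref{cor}}

We use Brouwer's theorem that a continuous self-map of a closed Euclidean ball has a fixed point. Such arguments are a well-known way to make approximate controllability exact. Liu, L\"u and Zuazua \cite{LLZ} use one to interpolate with a dense linear space of autonomous fields, and \cite{ACZL} gives another conditional passage from approximate to exact interpolation. Here the UAP itself supplies the required directions, as conjugates of a single nonzero field.

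\begin{proof}[Proof of Theorem \ref{th:uip}]
Fix $N$. For $X=(x_1,\dots,x_N)\in M_N$, let $\chi_i$ be a smooth bump function equal to $1$ near $x_i$ and to $0$ near the other points. For small vectors $c_i$, the map $\id+\sum_i\chi_ic_i$ lies in $\Diff$. So the orbits of $\Diff$ in $M_N$ are open. As $M_N$ is connected, $\Diff$ acts transitively.

Since $\cF$ is symmetric, the orbits of $\cH$ partition $M_N$. Each is dense, by transitivity and the UAP. If one orbit has an interior point, then every orbit meets it, and the UIP follows. (This already proves \cite[Theorem 2.11]{CD}.) We now find such an orbit.

By the UAP, $\cF$ contains a field $f\not\equiv0$. Choose $X\in M_N$ with $f(x_i)\ne0$ for all $i$. For an index $i$ and a small matrix $P$, the diffeomorphism $\psi(x)=x+\chi_i(x)P(x-x_i)$ fixes $X$. The flow $\psi\circ\phi_f^s\circ\psi^{-1}$ moves $X$ with initial velocity
\[
 \bigl(f(x_1),\dots,f(x_N)\bigr)+\bigl(0,\dots,Pf(x_i),\dots,0\bigr).
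\]
As $i$ and $P$ vary, these vectors span $\R^{q}$, where $q=dN$. Choose $\psi_1,\dots,\psi_q$ whose velocities are the columns of an invertible matrix $J$. For small $t\in\R^q$,
\[
 E(t):=(\psi_q\circ\phi_f^{t_q}\circ\psi_q^{-1})\circ\cdots\circ(\psi_1\circ\phi_f^{t_1}\circ\psi_1^{-1})(X)=X+Jt+o(\|t\|).
\]
Fix $\delta>0$ such that, on the ball $\|t\|\le\delta$, the map $E$ is defined and $\|t-J^{-1}(E(t)-X)\|\le\delta/3$.

Now use the UAP to replace each $\psi_k$ and each $\psi_k^{-1}$ by a member of $\cH$ that does not depend on $t$. The intermediate points in $E(t)$ range over compact sets, and $(s,x)\mapsto\phi_f^s(x)$ is continuous on an open domain. So sufficiently close replacements give a continuous map $\widetilde E$ from the ball into the $\cH$-orbit of $X$, with $\|J^{-1}(\widetilde E(t)-E(t))\|\le\delta/3$. Whenever $\|J^{-1}(Y-X)\|\le\delta/3$, the map
\[
 t\mapsto t-J^{-1}\bigl(\widetilde E(t)-Y\bigr)
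\]
sends the ball into itself. At a fixed point, $\widetilde E(t)=Y$. Hence the orbit of $X$ contains a neighborhood of $X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The family $\Fass(f)$ is symmetric, so Theorems~\ref{th:main} and~\ref{th:uip} apply.
\end{proof}

\end{document}
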